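\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tz}{\tilde z}
\newcommand{\bz}{\bar z}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}

\begin{document}

\title{The pointwise iteration-complexity of the non-Euclidean\\ HPE framework with a given number of restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-Euclidean hybrid proximal extragradient (HPE) framework reaches a pointwise residual $\rho$ in $O(\rho^{-2})$ iterations, while its averages meet a weaker criterion in $O(\rho^{-1})$ iterations. We determine how much of this gap can be closed by restarting. We assume constant stepsizes, a relative error $\sigma<1$, a mild start-up condition, known bounds on the problem constants, and a distance generating function whose Hessian is bounded above and below and is $\alpha$-H\"older continuous. Then $p$ restarts from weighted averages give the pointwise complexity $O(\rho^{-1-(1+\alpha)^{-p}})$. The exponent is optimal for this class: in high dimension, no deterministic black-box choice of the restart points does better, even for the exact Bregman proximal point method. For $\alpha>0$, it follows that $(1+o(1))\log_{1+\alpha}\log(1/\rho)$ restarts are necessary and sufficient for the complexity $O(\rho^{-1})$. For $\alpha=0$, no fixed number of restarts improves the exponent $2$. The upper bound applies to the proximal ADMM with a Bregman proximal term of this class and any stepsize in $(0,(1+\sqrt5)/2)$.
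\end{abstract}

\section{Introduction}

This paper is concerned with the inclusion
\begin{equation}\label{mip}
0\in T(z),
\end{equation}
where $T$ is a maximal monotone operator on a finite-dimensional inner product space $\Z$. A basic method for \eqref{mip} is the Bregman proximal point method
\begin{equation}\label{ppm}
\nabla w(z_{k-1})-\nabla w(z_k)\in T(z_k),
\end{equation}
where $w$ is a distance generating function. The non-Euclidean hybrid proximal extragradient (NE-HPE) framework of Gon\c calves, Melo and Monteiro \cite{GMM} allows relative errors in \eqref{ppm}, and contains the proximal alternating direction method of multipliers (ADMM).

Two kinds of bounds are proved in \cite{GMM}. After $O(\rho^{-2})$ iterations, some iterate has a residual of size $\rho$. After only $O(\rho^{-1})$ iterations, the average of the iterates has such a residual too, but for an $\eps$-enlargement of $T$ with $\eps=O(\rho)$. The difference is real: the exact residual of the averaged ADMM iterates can be of order $k^{-1/2}$ \cite{CSYZZ}.

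We ask whether the ergodic bound can be turned into a pointwise one while leaving both the operator and the iteration unchanged. The only freedom is to restart the method, at most $p$ times. The answer depends on the smoothness of $w$. Over the functions $w$ with well-conditioned, $\alpha$-H\"older Hessian, the best possible worst-case complexity for fixed $p$ is
\[
\Theta\big(\rho^{-1-(1+\alpha)^{-p}}\big).
\]
For a Lipschitz Hessian, the exponents for $p=0,1,2,\dots$ are $2,\,3/2,\,5/4,\dots$. The constant in our upper bound does not depend on $p$, so $O(\log\log(1/\rho))$ restarts give the complexity $O(\rho^{-1})$.

The upper bound uses neither nonexpansiveness nor an error bound. It rests on a Lyapunov function for moving averages, which decreases up to a term measuring how far $\nabla w$ is from being affine. The lower bound shows that this term cannot be avoided. For suitable $T$ and $w$, the iteration \eqref{ppm} is a difference scheme for a conservation law, and the nonlinearity of $\nabla w$ keeps a travelling shock sharp. Averaging destroys the shock, but our instance then releases a new one at a smaller scale.
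\\[2mm]
{\bf Previous related works.}
The HPE method and its Bregman version are due to Solodov and Svaiter \cite{SS1,SS2}. Pointwise and ergodic bounds in the Euclidean case were obtained by Monteiro and Svaiter \cite{MS}. The closest earlier result is \cite{GMMreg}, which obtains the pointwise complexity $O(\rho^{-1}\log\rho^{-1})$ in the non-Euclidean setting by regularizing the operator. In the Euclidean setting, Halpern-type methods modify every iteration and attain $O(\rho^{-1})$ \cite{Kim,Lieder,YR}; see also \cite{Dia}. This order is optimal \cite{PR}. Restarts from averages are analyzed in \cite{AHLL,Fercoq} under sharpness or error bound conditions, which we do not assume.

Our proofs borrow several standard devices: estimate functions built from aggregated affine models, as in \cite{MSacc}; the truncation inequality for monotone difference schemes \cite{CM}; and resisting oracles and zero-chains \cite{NY,CDHS}. A slow plane rotation, which forms the first level of our hard instance, also appears in \cite{CSYZZ}.
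\\[2mm]
{\bf Organization of the paper.}
Subsection~\ref{sec:not} fixes the notation. Section~\ref{sec:main} describes the restarted scheme and states the two main theorems. They are proved in Sections~\ref{sec:up} and~\ref{sec:low}. Section~\ref{sec:admm} applies the upper bound to the proximal ADMM.

\subsection{Notation and basic results}\label{sec:not}

Let $\|\cdot\|$ be a seminorm on $\Z$ and let $\|v\|^*:=\sup\{\inner vu:\|u\|\le1\}$. Euclidean norms are written $|\cdot|$, and $N_\C$ is the normal cone operator of a convex set $\C$. We write $v\in T^{[\eps]}(z)$ if $\inner{v-v'}{z-z'}\ge-\eps$ whenever $v'\in T(z')$. For a distance generating function $w$ in the sense of \cite[Definition 3.1]{GMM}, for instance a differentiable convex function on $\Z$, let
\[
(dw)_z(u):=w(u)-w(z)-\inner{\nabla w(z)}{u-z}.
\]

\begin{definition}
Let $0<m\le M$, $L\ge0$ and $\alpha\in[0,1]$. We call $w$ $(m,M,L,\alpha)$-regular on a convex set $Z$ if it is $C^2$ near $Z$ and, for all $z,z'\in Z$ and $u\in\Z$,
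\[
m\|u\|^2\le\inner{\nabla^2w(z)u}{u}\le M\|u\|^2,\qquad
\|(\nabla^2w(z)-\nabla^2w(z'))u\|^*\le L\|z-z'\|^\alpha\|u\|.
\]
\end{definition}

Such a function is $(m,M)$-regular in the sense of \cite{GMM}, since for $z,z'\in Z$
\begin{equation}\label{reg}
\tfrac m2\|z-z'\|^2\le(dw)_z(z')\le\tfrac M2\|z-z'\|^2,\qquad \|\nabla w(z)-\nabla w(z')\|^*\le M\|z-z'\|.
\end{equation}
Moreover, for $s\in[0,1]$,
\begin{equation}\label{jensen}
\|\nabla w(sz+(1-s)z')-s\nabla w(z)-(1-s)\nabla w(z')\|^*\le sL\|z-z'\|^{1+\alpha}.
\end{equation}
Indeed, the vector on the left equals $s(1-s)(H_1-H_2)(z-z')$, where $H_1$ and $H_2$ are the averages of $\nabla^2w$ over the two parts of the segment $[z',z]$.

\section{The restarted NE-HPE scheme and its iteration-complexity}\label{sec:main}

Fix a closed convex set $Z$ and $\sigma\in[0,1)$. A \emph{run} of the NE-HPE framework from $z_0\in Z$ consists of a number $\eta_0\ge0$ and a sequence $(\tz_k,z_k,\eps_k,\eta_k)\in Z\times Z\times\R_+\times\R_+$, $k\ge1$, such that
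\begin{equation}\label{hpe}
\begin{gathered}
r_k:=\nabla w(z_{k-1})-\nabla w(z_k)\in T^{[\eps_k]}(\tz_k),\\
(dw)_{z_k}(\tz_k)+\eps_k+\eta_k\le\sigma(dw)_{z_{k-1}}(\tz_k)+\eta_{k-1}.
\end{gathered}
\end{equation}
This is the framework of \cite{GMM} with a constant stepsize, which has been absorbed into $T$. We say that iteration $k$ gives a \emph{$\rho$-solution} if
\[
\|r_k\|^*\le\rho\quad\text{and}\quad\eps_k\le\rho^2.
\]
For \eqref{ppm} and for the ADMM we have $\eps_k=0$, so $r_k$ is an exact residual. For the upper bound we assume that:
\begin{itemize}
\item[\bf A1)] $w$ is $(m,M,L,\alpha)$-regular on $Z$ with $\alpha\in(0,1]$, and the domain of $T$ lies in $Z$;
\item[\bf A2)] the first run satisfies $(dw)_{z_0}(z^*)+\eta_0\le d_0$ for some solution $z^*$ of \eqref{mip};
\item[\bf A3)] for some $\kappa>0$, every later run satisfies $\eta_0\le\kappa\,(\eps+(\|v\|^*)^2)$ whenever $v\in T^{[\eps]}(z_0)$.
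\end{itemize}
The start-up condition {\bf A3} is trivial for methods with $\eta_k\equiv0$. It is verified for the ADMM in Section~\ref{sec:admm}.

The scheme uses two kinds of averages. The \emph{ergodic triple} of a run of length $K$ is
\[
\tz^a:=\frac1K\sum_{k=1}^K\tz_k,\qquad r^a:=\frac1K\sum_{k=1}^Kr_k,\qquad
\eps^a:=\frac1K\sum_{k=1}^K\big(\eps_k+\inner{r_k}{\tz_k-\tz^a}\big).
\]
By \cite[Theorem 3.4]{GMM}, the first run satisfies
\begin{equation}\label{erg}
r^a\in T^{[\eps^a]}(\tz^a),\qquad \|r^a\|^*+\eps^a=O(1/K),
\end{equation}
with a constant depending only on $m,M,\sigma,d_0$.

Given $n\ge1$ and a triple with $v_0\in T^{[\beps_0]}(\bz_0)$, the \emph{moving triples} of a run from $z_0=\bz_0$ are
\begin{equation}\label{mov}
\begin{gathered}
\bz_k:=\frac{n\bz_{k-1}+\tz_k}{n+1},\qquad v_k:=\frac{nv_{k-1}+r_k}{n+1},\\
\beps_k:=\frac{n\beps_{k-1}+\eps_k}{n+1}+\frac{n}{(n+1)^2}\inner{r_k-v_{k-1}}{\tz_k-\bz_{k-1}}.
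\end{gathered}
\end{equation}
The transportation formula \cite[Theorem 2.3]{BSS}, applied to two points at a time, gives $\beps_k\ge0$ and $v_k\in T^{[\beps_k]}(\bz_k)$.

\bigskip\hrule\medskip
\noindent{\bf Restarted NE-HPE scheme}
\medskip\hrule
\begin{itemize}
\item[(0)] Let an initial point, a tolerance $\rho\in(0,1)$, an integer $p\ge1$ and $t\in(0,1)$ be given. Set
\[
a=7/\alpha,\qquad \varrho=t\rho,\qquad D_j=t^{2a(\alpha j+1)/\alpha^2}\varrho^{(1+\alpha)^{j-1-p}},\qquad n_j=D_j/\varrho\qquad(j\ge1).
\]
\item[(1)] Run $K_0=\lceil1/(t^4\varrho D_1)\rceil$ iterations from the initial point. Let $(u^1,v^1,\eps^1)$ be the ergodic triple, and set $j=1$.
\item[(2)] If $n_jD_j^\alpha\le1$, run $K_j=\lceil tn_j^2\rceil$ iterations from $u^j$ and stop.
\item[(3)] Otherwise, run $K_j=\lceil t^{aj}n_jD_j^{-\alpha}\rceil$ iterations from $u^j$, and compute \eqref{mov} with $n=n_j$ and $(\bz_0,v_0,\beps_0)=(u^j,v^j,\eps^j)$. Let $(u^{j+1},v^{j+1},\eps^{j+1})$ be a moving triple with the smallest $\beps_k$, $1\le k\le K_j$. Set $j\leftarrow j+1$ and go to step (2).
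\end{itemize}
\noindent{\bf end}
\medskip\hrule\bigskip

We make two remarks. First, $D_p^{1+\alpha}\le\varrho$, so the test in step (2) succeeds for some $j\le p$ and there are at most $p$ restarts. Second, for $p=1$ the scheme simply restarts once from the usual ergodic average.

\begin{theorem}{\bf (Pointwise complexity with $p$ restarts)}\label{th:up}
Assume {\bf A1}--{\bf A3}. There are positive constants $t,\rho_0,C_0$, depending only on $(m,M,L,\alpha,\sigma,\kappa,d_0)$, such that for all $p\ge1$ and $\rho\in(0,\rho_0]$ the scheme finds a $\rho$-solution in a total of at most
\[
C_0\,\rho^{-1-(1+\alpha)^{-p}}
\]
iterations. In particular, the total is at most $eC_0/\rho$ if $p\ge\log_{1+\alpha}\log(1/\rho)$.
\end{theorem}

For the lower bound we consider the exact method \eqref{ppm}, which satisfies \eqref{hpe} with $\tz_k=z_k$ and $\sigma=\eps_k=\eta_k=0$. The first run starts at $0$. A \emph{restart rule} decides when each run ends and where the next one starts. We allow two classes of rules.
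\begin{itemize}
\item A \emph{black-box rule} makes these decisions as an arbitrary deterministic function of the points visited so far and of the values of $w$ and $\nabla w$ at them. It is defined in every dimension.
\item A \emph{span rule} may use full knowledge of $T$ and $w$, but each restart point must belong to every subspace that contains the earlier iterates and is mapped onto itself by $\nabla w$.
\end{itemize}
Span rules include all averaging and extrapolation schemes, in the primal or in the mirror variables. The scheme above belongs to both classes.

\begin{theorem}{\bf (Lower bound with $p$ restarts)}\label{th:low}
Let $0<m<M$ and $L>0$. There is a constant $C_1=C_1(m,M,L)>0$ with the following property. Let $\alpha\in[0,1]$, let $p\ge0$ be an integer, and put
\[
\gamma:=(1+\alpha)^p,\qquad c_p:=\exp(-C_1(p+1)^3).
\]
For every $\rho\in(0,c_p^{\gamma}]$ and every black-box or span rule with at most $p$ restarts, there are a Euclidean space, an $(m,M,L,\alpha)$-regular function $w$ on the whole space, and a maximal monotone $T$ with a zero in the unit ball, such that the restarted method \eqref{ppm} finds no $\rho$-solution within $c_p\,\rho^{-1-1/\gamma}$ iterations.
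\end{theorem}

Thus the exponent in Theorem~\ref{th:up} is optimal for every $p$. For $\alpha=0$, no fixed number of restarts improves the order $\rho^{-2}$ of \cite[Theorem 3.3]{GMM}, however close $M/m$ is to $1$.

If a rule attains the complexity $O(\rho^{-1})$ with $p=p(\rho)$ restarts, Theorem~\ref{th:low} forces $\log(1/\rho)=O((p+1)^3(1+\alpha)^p)$. For $\alpha>0$, the least such $p$ is therefore
\[
(1+o(1))\log_{1+\alpha}\log(1/\rho)\qquad(\rho\to0).
\]
Note that the dimension, $T$ and $w$ in Theorem~\ref{th:low} depend on $\rho$. We do not claim the lower bound for each fixed $w$, or for the ADMM.

\section{Convergence rate analysis of the restarted scheme}\label{sec:up}

The following lemma describes a single run. It shows that $v_k$ stays under control while $\beps_k$ has a bounded sum, over a time $K$ that can be much longer than $n$.

\begin{lemma}\label{lem:run}
Consider a run of length $K\ge1$ and its moving triples \eqref{mov}. Suppose that $w$ is $(m,M,L,\alpha)$-regular on a convex set containing all $z_k$ and $\tz_k$. Let $V>0$ satisfy $\|v_0\|^*\le V$, let $\delta\in(0,1]$, and put $D:=nV$. There is a constant $c_0\in(0,1]$ such that, if
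\[
\chi:=\frac{n\beps_0+\eta_0}{D^2}+\frac{\sqrt K}{n}+\frac{KLD^\alpha}{n}\le c_0\delta^2,
\]
then the following statements hold:
\begin{itemize}
\item[(a)] $\|v_k\|^*\le(M/m)(1+2\delta)V$ for every $k\le K$;
\item[(b)] $\sum_{k=1}^K\big(\beps_k+\eps_k+(\|r_k\|^*)^2\big)=O(D^2)$;
\item[(c)] all points $z_k,\tz_k,\bz_k$ are within $O(KV+D)$ of $z_0$.
\end{itemize}
Here $c_0$ and the implied constants depend only on $\sigma$, a positive lower bound on $m$, and an upper bound on $M$.
\end{lemma}

\begin{proof}
Let $e_k:=(dw)_{z_{k-1}}(\tz_k)$ and $x_k:=\|\tz_k-\bz_{k-1}\|$, and define
\[
\Gamma_k(u):=\beps_k+\inner{v_k}{\bz_k-u},\qquad \Phi_k(u):=n\Gamma_k(u)+(dw)_{z_k}(u)+\eta_k.
\]
The value and the gradient of $\Phi_k$ at $\bz_k$ are
\[
E_k:=n\beps_k+(dw)_{z_k}(\bz_k)+\eta_k,\qquad b_k:=\nabla w(\bz_k)-\nabla w(z_k)-nv_k.
\]
By \eqref{mov}, we have $(n+1)\Gamma_k(u)=n\Gamma_{k-1}(u)+\eps_k+\inner{r_k}{\tz_k-u}$. The three-point identity and \eqref{hpe} give, as in \cite[Lemma 3.6]{GMM},
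\[
\eps_k+\inner{r_k}{\tz_k-u}+(1-\sigma)e_k\le(dw)_{z_{k-1}}(u)-(dw)_{z_k}(u)+\eta_{k-1}-\eta_k.
\]
Hence $\Phi_k(u)+\Gamma_k(u)+(1-\sigma)e_k\le\Phi_{k-1}(u)$. Take $u=\bz_k$ and expand $\Phi_{k-1}$ around $\bz_{k-1}$. Since $\|\bz_k-\bz_{k-1}\|=x_k/(n+1)$, we obtain
\begin{equation}\label{E}
E_k+\beps_k+(1-\sigma)e_k\le E_{k-1}+\frac{\|b_{k-1}\|^*x_k}{n+1}+\frac{Mx_k^2}{2(n+1)^2}.
\end{equation}

Next, the definitions of $r_k$ and $v_k$ yield
\[
(n+1)b_k-nb_{k-1}=\big[(n+1)\nabla w(\bz_k)-n\nabla w(\bz_{k-1})-\nabla w(\tz_k)\big]+\big[\nabla w(\tz_k)-\nabla w(z_k)\big].
\]
Let $q:=n/(n+1)$. Since $b_0=-nv_0$, it follows from \eqref{reg} and \eqref{jensen} that
\begin{equation}\label{b}
\|b_k\|^*\le q^kD+\beta_k,\quad\text{where }\beta_0=0,\quad (n+1)\beta_k=n\beta_{k-1}+Lx_k^{1+\alpha}+M\|\tz_k-z_k\|.
\end{equation}
Also, summing the inequality in \eqref{hpe} gives
\begin{equation}\label{sum}
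\sum_{i=1}^k\Big(\frac m2\|\tz_i-z_i\|^2+\eps_i\Big)\le\eta_0+\sum_{i=1}^ke_i.
\end{equation}

Put $\ell_k:=(D/m)(1-q^k+\delta)$. We prove by induction that, for $0\le k\le K$,
\begin{equation}\label{ind}
E_k+\sum_{i=1}^k\Big(\beps_i+\frac{1-\sigma}2e_i\Big)\le\frac m2\ell_k^2.
\end{equation}
For $k=0$ this holds for small $c_0$, because $E_0\le\chi D^2$. Suppose that it holds for all indices below $k$. Then $x_i\le\ell_{i-1}+\sqrt{2e_i/m}$ for $i\le k$, and $x_i=O(D)$ for $i<k$. Summing the recursion in \eqref{b} and using \eqref{sum} with the Cauchy--Schwarz inequality, we get for $i<k$
\begin{equation}\label{beta}
n\beta_i+\sum_{l=1}^i\beta_l=O(KLD^{1+\alpha}+\sqrt K D)=O(\chi nD).
\end{equation}
In particular, $\|b_i\|^*=O(D)$ for $i<k$.

Now sum \eqref{E} up to $k$. We have $q^{i-1}D/(n+1)=m(\ell_i-\ell_{i-1})$ and $1/n^2\le K/n^2\le\chi^2$. For small $c_0$, the error terms are therefore bounded as follows:
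\begin{align*}
\sum_{i=1}^k\frac{(q^{i-1}D+\beta_{i-1})\ell_{i-1}}{n+1}&\le\frac m2(\ell_k^2-\ell_0^2)+O(\chi D^2),\\
\sum_{i=1}^k\left(\frac{\|b_{i-1}\|^*\sqrt{2e_i/m}}{n+1}+\frac{Mx_i^2}{2(n+1)^2}\right)&\le\frac{1-\sigma}2\sum_{i=1}^ke_i+O(\chi^2D^2).
\end{align*}
The second line uses Young's inequality. So the left side of \eqref{ind} is at most
\[
\frac m2\ell_k^2-\frac{\delta^2D^2}{2m}+O(\chi D^2).
\]
For small $c_0$ this proves \eqref{ind}. Consequently, \eqref{beta} holds for all $i\le K$.

By the definition of $b_k$ and by \eqref{b}, \eqref{ind} and \eqref{beta},
\[
n\|v_k\|^*\le M\ell_k+q^kD+O(\chi D)\le(M/m)(1+2\delta)D,
\]
which is (a). Statement (b) follows from \eqref{sum}, \eqref{ind} and $\|r_k\|^*\le M(\|\tz_k-z_{k-1}\|+\|\tz_k-z_k\|)$. Finally, $x_k$ and $\|z_k-\bz_k\|$ are $O(D)$, and $\bz_k$ moves by $O(V)$ in each iteration. This gives (c).
\end{proof}

Repeated use of (a) would lose a factor $M/m$ at each restart. To avoid this loss, we measure $v^j$ in the local seminorm $\|\cdot\|_j:=\in{}$\!\!\!\!\!\!\phantom{.}$\;\inner{\nabla^2w(u^j)\,\cdot}{\cdot}^{1/2}$.

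\medskip
\noindent{\bf Proof of Theorem~\ref{th:up}:}
The implied constants below depend only on $(m,M,L,\alpha,\sigma,\kappa,d_0)$, and not on $t,j,p,\rho$. We take $t$ small in terms of these constants, and then $\rho_0$ small in terms of $t$. Step (0) gives
\begin{equation}\label{Dj}
D_{j+1}=t^{-2aj}D_j^{1+\alpha},\qquad D_j\le D_j^\alpha\le t^{2aj}.
\end{equation}
Let $V_j:=\varrho\prod_{i=1}^{j-1}(1+5t^i)\in[\varrho,2\varrho]$. We claim that, whenever the scheme reaches index $j$,
\begin{equation}\label{claim}
\|v^j\|_j^*\le V_j,\qquad \eps^j\le t^{3j}\varrho D_j,\qquad n_j\ge t^{-3j}.
\end{equation}
For $j=1$, the first two inequalities follow from \eqref{erg} and the choice of $K_0$. The third holds for small $\rho_0$, uniformly in $p$, because $n_1\ge t^{2a(\alpha+1)/\alpha^2}\varrho^{-\alpha/(1+\alpha)}$.

Assume \eqref{claim} for some $j$. Then $\|v^j\|^*\le2\sqrt M\varrho$, and {\bf A3} gives
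\begin{equation}\label{first}
(n_j\eps^j+\eta_0)/D_j^2=O(t^{3j}).
\end{equation}

Suppose first that step (3) is executed, so that $n_jD_j^\alpha>1$. By \eqref{Dj}, the number rounded up in the definition of $K_j$ is at least $1$. Hence
\begin{equation}\label{Kj}
K_j/n_j^2\le K_jD_j^\alpha/n_j\le2t^{aj},\qquad K_j\varrho\le2t^{aj}.
\end{equation}
Apply Lemma~\ref{lem:run} with $V=2\sqrt M\varrho$ and $\delta=1$. This is possible because $\chi=O(t^{3j})$. Part (b) gives
\[
\eps^{j+1}=O(D_j^2/K_j)=O(t^{aj}\varrho D_{j+1}).
\]
Since $aj\ge3(j+1)+1$, the second inequality in \eqref{claim} holds for $j+1$. So does the third, because $n_{j+1}=t^{-2aj}n_jD_j^\alpha>t^{-2aj}$.

By part (c), the run stays within $O(t^{aj})$ of $u^j$. As $a\alpha=7$, it stays in the convex set $\{z\in Z:L\|z-u^j\|^\alpha\le mt^j\}$. On this set, $w$ is $(1-t^j,1+t^j,Lm^{-1-\alpha/2},\alpha)$-regular with respect to $\|\cdot\|_j$. Apply Lemma~\ref{lem:run} again, now with this seminorm, $V=V_j$ and $\delta=t^j$. We still have $\chi=O(t^{3j})$, so $\chi\le c_0\delta^2$, and part (a) gives
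\[
\|v^{j+1}\|_{j+1}^*\le\frac{\|v^{j+1}\|_j^*}{\sqrt{1-t^j}}\le\frac{(1+t^j)(1+2t^j)}{(1-t^j)^{3/2}}V_j\le V_{j+1}.
\]
This proves \eqref{claim}.

Now suppose that $n_jD_j^\alpha\le1$, so that run $j$ is the last. We introduce its moving triples only for the analysis. By \eqref{first} and $K_j\le2tn_j^2$, Lemma~\ref{lem:run} applies with $V=2\sqrt M\varrho$, $\delta=1$ and $\chi=O(\sqrt t)$. By part (b), some $k\le K_j$ satisfies
\[
\eps_k+(\|r_k\|^*)^2=O(D_j^2/K_j)=O(\varrho^2/t)=O(t\rho^2).
\]
For small $t$, this iteration gives a $\rho$-solution.

The last run has length at most $2n_j^2\le2D_j^{1-\alpha}/\varrho\le2/\varrho$. By \eqref{Kj}, the runs of step (3) have total length $O(1/\varrho)$. Finally, for fixed $t$, the length $K_0$ is at most a constant multiple of $\rho^{-1-(1+\alpha)^{-p}}$. \hfill$\square$

\medskip
The exponents above are a non-Euclidean effect. If $w$ is quadratic, then $L=0$ and the last term of $\chi$ vanishes. Lemma~\ref{lem:run} with $K_0,K\asymp\rho^{-4/3}$, $n\asymp\rho^{-2/3}$ and $V\asymp\rho$ then gives the exponent $4/3$ for one restart. By Theorem~\ref{th:low}, the exponent is at least $3/2$ on every class with $m<M$ and $L>0$.

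\section{Proof of the lower bound}\label{sec:low}

The hard instance has $p+1$ levels. Level $0$ is a plane rotation, and each other level carries a travelling front. Subsection~\ref{sec:front} shows that a sharp front stays sharp and has a large residual. Subsection~\ref{sec:couple} couples the levels so that a level is frozen while an earlier one has a sharp front, or a large radius in the case of level $0$.

\subsection{A travelling front}\label{sec:front}

Let $R$ be a large absolute constant, to be fixed in Lemma~\ref{lem:step}, and set
\[
\delta:=4^{-p-6},\qquad \Lambda:=2R\log(R/\delta)+4,\qquad \mu_0:=\frac{\delta}{(p+1)\Lambda},\qquad
\omega:=\frac{e^{-((p+1)\Lambda+1)/R}}{2R^2}.
\]
The construction depends on a number $\mu$ and integers $h,N$ such that
\begin{equation}\label{par}
0<\mu\le\mu_0,\qquad 1/\mu\le h\le\mu N/R^2.
\end{equation}
Put $b:=1/(Rh)$, $W_j:=(j+1)\Lambda h$, $X_j:=4(j+1)N$ and $n:=X_p+N$. Then
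\begin{equation}\label{facts}
b\le\mu/R,\qquad \Lambda h\le N,\qquad e^{-bn}\le(\mu/R)e^{-bX_p}.
\end{equation}
In this subsection all implied constants are absolute.

For sequences indexed by $\mathbb Z$, define
\[
(Py)_i:=\frac1h\sum_{l=0}^{h-1}y_{i+l},\qquad
(A\zeta)_i:=\zeta_i-\zeta_{i-1}+\frac{6\mu}{h}\Big(\zeta_i-\frac1{2h+1}\sum_{|l|\le h}\zeta_{i+l}\Big).
\]
The operator $A$ is monotone on $\ell^2$ and annihilates constants. Let $\phi$ be given by $\phi(0)=0$ and $\phi'(s)=\min\{1,\max\{0,s\}\}$. Applying $\phi$ coordinatewise, set
\[
\G(y):=y+\mu P^*\phi(Py),\qquad \T(y):=A\G(y).
\]
The entry $\T(y)_i$ depends only on the $y_l$ with $|l-i|\le2h$. Apart from the term $y_i-y_{i-1}$, it is $O(\mu/h)$-Lipschitz in the supremum norm, because
\[
\G(y)_i-\G(y)_{i-1}=y_i-y_{i-1}+\frac\mu h\big(\phi((Py)_i)-\phi((Py)_{i-h})\big).
\]
Moreover,
\begin{equation}\label{mono}
\T(y)_i\ \text{ is nonincreasing in }y_l\text{ for every }l\ne i.
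\end{equation}
Indeed, positive contributions to this partial derivative occur only for $|l-i|<h$, and their sum is at most $\mu/h^2+6\mu^2/h^2\le2\mu/h^2$. For these $l$, the average in $A$ contributes at most $-6\mu/(h(2h+1))\le-2\mu/h^2$.

Let $J:=\{i:|i|\le n\}$ and $I:=\{i:|i|\le n+2h\}$. The maps above act on $\R^I$ through extension by zero and restriction. On $\R^I$, the map $\G$ is the gradient of a strongly convex function. Let $\psi$ be the conjugate of that function. We always write $y=\nabla\psi(\zeta)$, that is, $\zeta=\G(y)$ on $I$. The admissible profiles form the polytope
\[
\C:=\{\zeta\in[0,1]^I:\ \zeta_i=1\ (i<-n),\ \ \zeta_i=0\ (i>n),\ \ \zeta_l-\zeta_i\le\delta\ (i<l)\}.
\]
Since $\phi\ge0$, and $\phi\le1$ on $(-\infty,1]$, every $\zeta\in\C$ satisfies
\begin{equation}\label{close}
\zeta_i-\mu\le y_i\le\zeta_i\qquad(i\in I).
\end{equation}
Sharp fronts are detected by the convex functions $F_0\le\dots\le F_p$ given by
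\[
F_j(\zeta):=\max\Big\{\tfrac34,\ \max\{(P\zeta)_x-(P\zeta)_{x'}:\ |x|,|x'|\le X_j,\ x'-x\le W_j\}\Big\}.
\]
The initial profile $\zeta^\circ$ is the indicator of $\{i<0\}$. It belongs to $\C$ and satisfies $F_0(\zeta^\circ)=1$.

We call the passage from $\zeta\in\R^I$ to $\zeta'\in\C$ a \emph{free step} if
\begin{equation}\label{free}
y-y'=A\zeta'+f+\nu,\qquad \nu\in N_\C(\zeta'),
\end{equation}
where $f$ is a nonnegative combination, of total weight at most $\omega\mu$, of subgradients of $F_0,\dots,F_p$ at $\zeta'$. For $s\in[\delta,1/100]$, define
\[
\Psi_+(\zeta):=b\sum_{i\in J}e^{bi}(y_i-s)_+,\qquad \Psi_-(\zeta):=b\sum_{i\in J}e^{-bi}(1-s-y_i)_+.
\]
These sums locate the two ends of the front, and their product measures its width.

\begin{lemma}\label{lem:step}
The constant $R$ can be chosen so that the following holds. Consider a free step from $\zeta$ to $\zeta'$, and write $\Psi_\pm=\Psi_\pm(\zeta)$ and $\Psi'_\pm=\Psi_\pm(\zeta')$. If $\Psi_\pm\le e^{bX}$ with $0\le X\le X_p-3$, then
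\[
\Psi'_\pm\le e^{b(X+3)},\qquad \Psi'_+\Psi'_-\le\max\{400,\ \Psi_+\Psi_-\}.
\]
\end{lemma}

\begin{proof}
Let $u^+:=(y'-s)_+$ and $u^-:=(1-s-y')_+$ on $J$, extended by zero to $\mathbb Z$. Both take values in $[0,1]$. Let $S_\pm$ be their supports, and put
\[
Q_\pm:=\frac{\sum_ie^{\pm bi}(u_i^\pm)^2}{\sum_ie^{\pm bi}u_i^\pm}\in[0,1],
\]
with $0/0:=0$. By convexity of the positive part and \eqref{free},
\begin{equation}\label{kato}
\Psi'_\pm-\Psi_\pm\le\mp b\sum_{i\in S_\pm}e^{\pm bi}\big(\T(y')_i+f_i+\nu_i\big).
\end{equation}
We bound the three contributions in turn.

\emph{The normal vector.} Let $d^\pm_i:=\mp e^{\pm bi}$ on $S_\pm$, and $d_i^\pm:=0$ elsewhere. We check that $d^\pm$ is a feasible direction of $\C$ at $\zeta'$. By \eqref{close}, $\zeta'>0$ on $S_+$ and $\zeta'<1$ on $S_-$. If $i<l$ and $\zeta'_l-\zeta'_i=\delta$, then $i,l\in J$ and $y'_l\ge y'_i$. Hence $i\in S_+$ implies $l\in S_+$, and $l\in S_-$ implies $i\in S_-$. It follows that $d^\pm_l\le d^\pm_i$. So $\inner{\nu}{d^\pm}\le0$, and $\nu$ can be dropped from \eqref{kato}.

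\emph{The force.} Each subgradient in $f$ is a convex combination of $0$ and gradients of $(P\zeta)_x-(P\zeta)_{x'}$, where $(P\zeta')_x\ge3/4$, $(P\zeta')_{x'}\le1/4$ and $x'-x\le W_p$. For such a pair,
\[
\Psi'_+\ge e^{bx}/(2R),\qquad \Psi'_-\ge e^{-b(x'+h)}/(2R).
\]
Per unit weight, its gradient contributes at most $be^{b(x'+h)}$ to \eqref{kato} for the upper sign, and at most $be^{-bx}$ for the lower sign. By the choice of $\omega$, the contribution of $f$ is at most $(b\mu/R)\Psi'_\pm$.

\emph{The transport term.} By \eqref{mono}, $\T(y')_i\ge\T(\max\{y',s\})_i$ for $i\in S_+$. On $I$, the sequence $\max\{y',s\}$ differs from $s+u^+$ only to the left of $J$, and by at most $1$. Replacing it by $s+u^+$ therefore changes the weighted sum over $S_+$ by $O(e^{-bn})$. For $i\notin S_+$, comparison with the constant $s$ in \eqref{mono} gives $\T(s+u^+)_i\le0$. Hence
\[
-\sum_{i\in S_+}e^{bi}\T(y')_i\le-\sum_{i\in\mathbb Z}e^{bi}\big(A[\G(s+u^+)-\G(s)]\big)_i+O(e^{-bn}).
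\]
On $I$, the sequence $\min\{y',1-s\}$ differs from $1-s-u^-$ only to the right of $J$. The same reasoning gives
\[
\sum_{i\in S_-}e^{-bi}\T(y')_i\le-\sum_{i\in\mathbb Z}e^{-bi}\big(A[\G(1-s)-\G(1-s-u^-)]\big)_i+O(e^{-bn}).
\]
The two bracketed sequences have finite support. Since $\phi'$ is $1$-Lipschitz and $(Pu)^2\le P(u^2)$,
\begin{align*}
\G(s+u^+)-\G(s)&\le u^++\mu P^*P\big(su^++\tfrac12(u^+)^2\big),\\
\G(1-s)-\G(1-s-u^-)&\ge u^-+\mu P^*P\big((1-s)u^--\tfrac12(u^-)^2\big).
\end{align*}
The sequence $(e^{\pm bi})$ is an eigenvector of $P^*P$ with eigenvalue $1+O(1/R)$. It is also an eigenvector of $A^*$, with eigenvalue
\[
\pm b+O(b^2+\mu hb^2)=\pm b(1+O(\mu/R)).
\]

Collecting these estimates and using \eqref{facts}, we obtain
\begin{equation}\label{two}
\begin{aligned}
\big[1-b-b\mu\big(s+\tfrac12Q_++O(1/R)\big)\big]\Psi'_+&\le\Psi_++O(b\mu/R)e^{-bX_p},\\
\big[1+b+b\mu\big(1-s-\tfrac12Q_--O(1/R)\big)\big]\Psi'_-&\le\Psi_-+O(b\mu/R)e^{-bX_p}.
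\end{aligned}
\end{equation}
For large $R$, this gives $\Psi'_\pm\le e^{b(X+3)}$.

Suppose now that $\Psi'_+\Psi'_->400$. Then $\Psi'_\pm\ge e^{-bX_p}$, so the last terms in \eqref{two} can be absorbed into the $O(1/R)$ terms on the left. Let $c$ be the last index with $\zeta'_c\ge1/2$. By the definition of $\C$ and \eqref{close}, we have $u^+_i\le0.5$ for $i>c$ and $u^-_i\le0.51$ for $i\le c$. Therefore
\[
Q_+\le0.5+2e^{bc}/\Psi'_+,\qquad Q_-\le0.51+e^{-bc}/\Psi'_-.
\]
At least one of the inequalities $\Psi'_\pm\ge20e^{\pm bc}$ holds, so $Q_++Q_-\le1.6$. Since $b^2\le b\mu/R$, the product of the two brackets in \eqref{two} is at least
\[
1+b\mu\big(1-2s-0.8-O(1/R)\big)\ge1
\]
for large $R$. Hence $\Psi'_+\Psi'_-\le\Psi_+\Psi_-$.
\end{proof}

The next two lemmas give the persistence of a sharp front and the size of its residual.

\begin{lemma}\label{lem:persist}
Let $1\le j\le p$ and $0\le\tau\le1/100-2\delta$. Suppose that $\zeta\in\C$ satisfies $F_{j-1}(\zeta)\ge1-\tau$, and that $\zeta'$ is obtained from $\zeta$ by at most $N$ free steps. Then $F_j(\zeta')\ge1-2\tau-7\delta$.
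\end{lemma}

\begin{proof}
Take $s=\tau+2\delta$ and a pair $(x,x')$ attaining $F_{j-1}(\zeta)$. Then $(P\zeta)_x\ge1-\tau$ and $(P\zeta)_{x'}\le\tau$. By the definition of $\C$ and \eqref{close}, we have $y_i\ge1-s$ for $i\le x$ and $y_i\le s$ for $i\ge x'+h$. So
\[
\Psi_+(\zeta)\le e^{b(x'+h)},\qquad \Psi_-(\zeta)\le e^{-bx}.
\]
Put $X:=X_{j-1}+h+3N$ and $W:=W_{j-1}+h$, and note that $e^{bW}\ge400$. Lemma~\ref{lem:step} gives $\Psi_\pm(\zeta')\le e^{bX}$ and $\Psi_+(\zeta')\Psi_-(\zeta')\le e^{bW}$. Hence the numbers $\xi_\pm:=\max\{-X,b^{-1}\log\Psi_\pm(\zeta')\}$ lie in $[-X,X]$ and satisfy $\xi_++\xi_-\le W$.

Let $\ell:=b^{-1}\log(R/\delta)$, $x_1:=\lfloor-\xi_--\ell-h\rfloor$ and $x_2:=\lceil\xi_++\ell\rceil$. By the choice of $\Lambda$, we have $|x_1|,|x_2|\le X_j$ and $x_2-x_1\le W_j$. Moreover,
\[
(Py')_{x_2}\le s+Re^{-bx_2}\Psi_+(\zeta')\le s+\delta,\qquad
(Py')_{x_1}\ge1-s-Re^{b(x_1+h)}\Psi_-(\zeta')\ge1-s-\delta.
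\]
By \eqref{close}, $F_j(\zeta')\ge1-2s-2\delta-\mu\ge1-2\tau-7\delta$.
\end{proof}

\begin{lemma}\label{lem:res}
A free step with $F_p(\zeta')>3/4$ satisfies $|y-y'|\ge1/(64\sqrt{W_p})$.
\end{lemma}

\begin{proof}
Let $(x,x')$ attain $F_p(\zeta')$, and choose $l\in[x',x'+h)$ with $\zeta'_l\le1/4$. Put $d_i:=(1/2-\zeta'_i)_+$ for $i\le l$, and $d_i:=0$ for $i>l$. Then $\zeta'+d\in\C$, so $\inner\nu d\le0$. Since $\zeta'_i>1/2$ for $i\le x$, the vector $d$ has at most $2W_p$ nonzero entries, and $|d|\le\sqrt{W_p}$.

Convexity of $s\mapsto\frac12(1/2-s)_+^2$ gives
\[
\sum_{x<i\le l}(\zeta'_{i-1}-\zeta'_i)d_i\ge\tfrac12d_l^2\ge\tfrac1{32}.
\]
Thus \eqref{free} yields $\inner{y'-y}{d}\ge1/32-6\mu W_p/h-\omega\mu\ge1/32-7\delta\ge1/64$.
\end{proof}

For level $0$ we use the same notation with simpler data. The space is $\mathbb C=\R^2$, the set $\C$ is the unit disc, and
\[
\psi(\zeta)=|\zeta|^2/2,\qquad A\zeta=\mathrm i\sqrt{\delta/N}\,\zeta,\qquad F_j(\zeta)=\max\{3/4,|\zeta|\},\qquad \zeta^\circ=1.
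\]
A free step is \eqref{free} with total weight at most $\delta/N$. It has the form $\zeta=(1+\lambda+\mathrm i\sqrt{\delta/N})\zeta'$, where $\lambda\ge0$, and $\lambda|\zeta'|\le\delta/N$ if $|\zeta'|<1$. Hence
\begin{equation}\label{rot}
|\zeta'|\ge\min\{1,|\zeta|\}-2\delta/N,\qquad |\zeta-\zeta'|\ge\sqrt{\delta/N}\,|\zeta'|.
\end{equation}

\subsection{Coupling the levels}\label{sec:couple}

Scaling $w$, $T$ and $\rho$ by a common factor, we may assume that $M=1$. Set
\begin{gather*}
\mu_*:=\min\{\mu_0,L,1-m\},\qquad c_*:=\delta\omega\mu_*/5,\\
\varrho:=100\sqrt{(p+1)\Lambda}\,\rho,\qquad N:=\big\lfloor c_*^p\delta^2\varrho^{-1-1/\gamma}/80\big\rfloor.
\end{gather*}
We have $\Lambda=O(p+1)$ and $\log(1/c_*)=O((p+1)^2)$, with constants depending only on $m$ and $L$. So, for large $C_1$, the hypothesis $\rho^{1/\gamma}\le c_p$ implies
\begin{equation}\label{N}
N\ge c_p\rho^{-1-1/\gamma},\qquad \mu_*N\varrho\ge2R^2.
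\end{equation}
Define $a_0:=1/4$, $D_1:=\delta^2/(80N\varrho)$ and, for $l\ge1$,
\[
D_{l+1}:=c_*D_l^{1+\alpha},\qquad a_l:=\sqrt{\varrho D_l},\qquad \mu_l:=\mu_*D_l^\alpha,\qquad h_l:=\lceil D_l/\varrho\rceil.
\]
Then $1\ge D_1\ge\dots\ge D_{p+1}\ge(c_*^pD_1)^\gamma\ge\varrho$. For $1\le l\le p$, it follows that
\[
h_l\mu_l\ge D_{l+1}/\varrho\ge1,\qquad h_l\le2D_l/\varrho\le\mu_lN/R^2.
\]
So $(\mu_l,h_l,N)$ satisfies \eqref{par}. Level $l$ is the construction of Subsection~\ref{sec:front} with these parameters. We denote its space and data by $\Z_l,\C_l,\psi_l,A_l$.

Let $\Z:=\Z_0\times\dots\times\Z_p$, and write the components of $z\in\Z$ as $z^l=a_l(\zeta^l-\zeta^\circ)$. Let $\mathcal K$ be the set of those $z$ with $\zeta^l\in\C_l$ for all $l$. We have
\begin{equation}\label{ratio}
a_1^2=\delta^2/(80N),\qquad a_{l+1}^2=(\delta\omega\mu_l/5)\,a_l^2\quad(l\ge1).
\end{equation}
Hence $|z|^2\le1/4+2a_1^2(2n+1)\le1$ on $\mathcal K$. Define
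\[
w(z):=\sum_{l=0}^pa_l^2\,(d\psi_l)_{\zeta^\circ}(\zeta^l).
\]

\begin{lemma}
The function $w$ is $(m,1,L,\alpha)$-regular on $\Z$ with respect to $|\cdot|$.
\end{lemma}

\begin{proof}
The Hessian is block diagonal, and its block of index $0$ is the identity. For $l\ge1$, the block is the inverse of
\[
B(y):=\mathrm{Id}+\mu_lP^*\mathrm{diag}(\phi'(Py))P.
\]
The spectrum of $B(y)$ lies in $[1,1+\mu_l]$, which gives the two-sided bound. The map $\zeta\mapsto y$ is nonexpansive, and $\|Py\|_\infty\le|y|/\sqrt{h_l}$. Therefore, in the operator norm,
\[
\|B(y)^{-1}-B(y')^{-1}\|\le\|B(y)-B(y')\|\le\mu_l\min\Big\{1,\frac{|z-z'|}{a_l\sqrt{h_l}}\Big\}\le L|z-z'|^\alpha.
\]
The last step uses $a_l\sqrt{h_l}\ge D_l$ and $\mu_l\le LD_l^\alpha$.
\end{proof}

We now define the operator. Let $\tau_j:=4^{j+2}\delta$, let $\lambda_j:=5a_{j+1}^2/\delta$ for $j<p$, and let $\lambda_p:=0$. For $0\le j\le p$, put
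\[
\bar F_j(z):=\max_{0\le l\le j}F_j(\zeta^l),\qquad
q_j(z):=\sum_{l=1}^ja_l^2\inner{A_l\zeta^\circ}{\zeta^l-\zeta^\circ}+\lambda_j\big(\bar F_j(z)-1+\tau_j\big),
\]
and $g_j:=\max\{q_0,\dots,q_j\}$. These are finite convex functions. Set
\[
T(z):=(a_0A_0\zeta^0,\ A_1z^1,\ \dots,\ A_pz^p)+\partial g_p(z)+N_{\mathcal K}(z).
\]
This operator is maximal monotone and has the compact domain $\mathcal K$. Hence it has a zero in the unit ball.

For $l\ge1$ and $\zeta^l\in\C_l$, we have $|\inner{A_l\zeta^\circ}{\zeta^l-\zeta^\circ}|\le1+12\mu_l\le2$. Together with \eqref{ratio}, this shows that for $z\in\mathcal K$ and $i<j$,
\begin{equation}\label{switch}
\big|q_j(z)-q_i(z)+\lambda_i(\bar F_i(z)-1+\tau_i)\big|\le2\sum_{l=i+1}^ja_l^2+\lambda_j<5a_{i+1}^2=\delta\lambda_i.
\end{equation}
The next result says that each run reveals at most one new level.

\begin{proposition}\label{prop:chain}
Let $0\le j\le p$, and start \eqref{ppm} at any point whose components of index $l\ge j$ vanish. Then, for $1\le k\le N$, we have $z^l_k=0$ for all $l>j$, and $|r_k|>\rho$.
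\end{proposition}

\begin{proof}
Consider first the iterates of the truncated problem, which has only the levels $0,\dots,j$ and has $g_j$ in place of $g_p$. We claim that they satisfy
\begin{equation}\label{goal}
\bar F_j(z_k)\ge1-\tau_j+\delta,\qquad |r_k|>\rho\qquad(1\le k\le N).
\end{equation}

Let $i_k$ be the smallest index with $q_{i_k}(z_k)=g_j(z_k)$. Every level $l\le i_k$ makes a free step at iteration $k$. Indeed, for $l\ge1$ the linear term of level $l$ occurs in every active $q_i$. Its gradient turns $A_lz^l$ into $a_lA_l\zeta^l$. After division by $a_l$, the remaining subgradients have total weight at most $\lambda_l/a_l^2$. By \eqref{ratio}, this is at most $\omega\mu_l$ for $l\ge1$, and at most $\delta/N$ for $l=0$.

We follow one level $l_k$ at a time, starting with $l_0:=j$. If $i_k\ge l_{k-1}$, set $l_k:=l_{k-1}$. Otherwise $i_k<j$, and \eqref{switch} together with $q_{i_k}(z_k)\ge q_j(z_k)$ gives $\bar F_{i_k}(z_k)>1-\tau_{i_k}-\delta$. In this case choose $l_k\le i_k$ with
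\[
F_{j-1}(\zeta_k^{l_k})\ge1-\tau_{j-1}-\delta.
\]
In both cases, level $l_k$ makes a free step at iteration $k$.

Let $j\ge1$. By construction, $\zeta_k^{l_k}$ is obtained by at most $N$ free steps from a point of $\C_{l_k}$ at which $F_{j-1}\ge1-\tau_{j-1}-\delta$. When $l_k=j$, that point is $\zeta^\circ$. Lemma~\ref{lem:persist}, or \eqref{rot} if $l_k=0$, gives
\[
F_j(\zeta_k^{l_k})\ge1-2\tau_{j-1}-9\delta\ge1-\tau_j+\delta>3/4.
\]
For $j=0$, the bound $F_0(\zeta^0_k)\ge1-2\delta\ge1-\tau_0+\delta$ follows directly from \eqref{rot}.

If $l:=l_k\ge1$, then Lemma~\ref{lem:res} and $h_l\le2a_l^2/\varrho^2$ give
\[
|r_k|\ge\frac{a_l}{64\sqrt{(p+1)\Lambda h_l}}\ge\frac{\varrho}{64\sqrt{2(p+1)\Lambda}}>\rho.
\]
If $l_k=0$, then \eqref{rot} gives $|r_k|\ge\frac3{16}\sqrt{\delta/N}\ge a_1\ge\varrho>\rho$. This proves \eqref{goal}.

Now extend the truncated iterates by zero components. By \eqref{goal} and \eqref{switch}, we have $q_l(z_k)<q_j(z_k)$ for $l>j$. So $g_p(z_k)=g_j(z_k)$, and $g_p\ge g_j$ implies $\partial g_j(z_k)\subset\partial g_p(z_k)$. The extended iterates therefore satisfy \eqref{ppm} for $T$ itself. Since $\nabla w+T$ is strongly monotone, they are the iterates of the run.
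\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:low}:}
Number the runs $0,\dots,p$. By \eqref{N}, it suffices to consider runs of length at most $N$.

Each subspace $\Z_0\times\dots\times\Z_j\times\{0\}$ is mapped onto itself by $\nabla w$. For a span rule, induction on $j$ shows that Proposition~\ref{prop:chain} applies to run $j$. Hence no run finds a $\rho$-solution.

For a black-box rule, work in dimension $\dim\Z+p$. Given an isometric embedding $U=(U_0,\dots,U_p)$ of $\Z$, let
\[
\hat T:=UTU^*,\qquad \hat w(z):=w(U^*z)+\tfrac12|z-UU^*z|^2.
\]
This pair has the required regularity and a zero in the unit ball. Under \eqref{ppm}, the point $U^*z_k$ follows the iteration for $(T,w)$, while $z_k-UU^*z_k$ stays fixed.

We choose the $U_j$ one at a time. When the rule has selected the starting point of run $j$, choose the range of $U_j$ orthogonal to the earlier ranges and to all starting points so far. The dimension is large enough for this. Then Proposition~\ref{prop:chain} applies to run $j$, however the later $U_l$ are chosen in this way.

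The function $w$ is a sum over the levels, and each summand vanishes at $0$ together with its gradient. So the points of run $j$, and the values of $\hat w$ and $\nabla\hat w$ at them, do not depend on the later choices. The construction is therefore consistent, and every residual exceeds $\rho$. \hfill$\square$

\section{Application to the proximal ADMM}\label{sec:admm}

Consider the problem $\inf\{f(y)+g(s):Cy+Bs=c\}$, where $f$ and $g$ are proper closed convex functions. Assume that the maximal monotone operator
\[
T(s,y,x):=\big(\partial g(s)-B^*x,\ \partial f(y)-C^*x,\ Cy+Bs-c\big)
\]
has a zero $z^*$. Let $\beta>0$, let $G$ be self-adjoint and positive semidefinite, and write $|y|_G^2:=\inner{Gy}{y}$. Let $\varphi$ be $(m,M,L,\alpha)$-regular on the whole $s$-space with respect to a seminorm $\|\cdot\|_\circ$, where $\alpha>0$. The iteration is
\begin{align*}
s_k&\in\argmin_s\Big\{g(s)-\inner{x_{k-1}}{Bs}+\tfrac\beta2|Cy_{k-1}+Bs-c|^2+(d\varphi)_{s_{k-1}}(s)\Big\},\\
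y_k&\in\argmin_y\Big\{f(y)-\inner{x_{k-1}}{Cy}+\tfrac\beta2|Cy+Bs_k-c|^2+\tfrac12|y-y_{k-1}|_G^2\Big\},\\
x_k&=x_{k-1}-\theta\beta(Cy_k+Bs_k-c),
\end{align*}
and we assume that its subproblems are solvable. A quadratic $\varphi$ gives the proximal ADMM studied in \cite{GMM}, and $(\varphi,G)=(0,0)$ gives the standard ADMM. Define
\begin{gather*}
w(z):=\varphi(s)+\tfrac12|y|^2_{G+\beta C^*C}+\frac{|x|^2}{2\beta\theta},\qquad
\|z\|^2:=\|s\|_\circ^2+|y|^2_{G+\beta C^*C}+\frac{|x|^2}{\beta\theta},\\
z_k:=(s_k,y_k,x_k),\qquad \tz_k:=(s_k,y_k,\tilde x_k),\qquad \tilde x_k:=x_{k-1}-\beta(Cy_{k-1}+Bs_k-c).
\end{gather*}

\begin{corollary}{\bf (Pointwise complexity of the restarted proximal ADMM)}
Let $\theta\in(0,(1+\sqrt5)/2)$, and generate the runs of the restarted scheme by the iteration above. For a suitable $t$, all $p\ge1$ and all sufficiently small $\rho$, the scheme finds $r_k\in T(\tz_k)$ with $\|r_k\|^*\le\rho$ in $O(\rho^{-1-(1+\alpha)^{-p}})$ iterations. All constants depend only on $(m,M,L,\alpha,\theta)$ and on an upper bound for the initial distance $\|z_0-z^*\|$.
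\end{corollary}

\begin{proof}
The function $w$ is $(\min\{m,1\},\max\{M,1\},L,\alpha)$-regular, so {\bf A1} holds. Write $\Delta z_k=z_k-z_{k-1}$, and similarly for the components. The optimality conditions of the subproblems give, as in \cite[Lemma 4.1]{GMM},
\begin{equation}\label{admm}
r_k\in T(\tz_k),\qquad \tilde x_k-x_{k-1}=\beta C\Delta y_k+\Delta x_k/\theta.
\end{equation}
The following fact is established in the proof of \cite[Theorem 4.4]{GMM}, using only the updates of $y$ and $x$. There is $\sigma=\sigma_\theta<1$ such that both coefficients in
\[
\eta_k:=\frac{\sigma-(\theta-1)^2}{2\beta\theta^3}|\Delta x_k|^2+\frac{\sigma+\theta-1}{2\theta}|\Delta y_k|_G^2\qquad(k\ge1)
\]
are nonnegative and, for $k\ge2$,
\[
\frac{|\tilde x_k-x_k|^2}{2\beta\theta}+\eta_k\le\sigma\Big(\tfrac12|\Delta y_k|^2_{G+\beta C^*C}+\frac{|\tilde x_k-x_{k-1}|^2}{2\beta\theta}\Big)+\eta_{k-1}.
\]
This implies \eqref{hpe} with $\eps_k=0$ for $k\ge2$. For $k=1$, it holds with $\eta_0:=(dw)_{z_1}(\tz_1)+\eta_1$.

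By \eqref{admm}, $\eta_0=O(\|\Delta z_1\|^2)$ and $\|\tz_1-z_0\|=O(\|\Delta z_1\|)$. Moreover, for some $c'=c'(m,\theta)>0$,
\[
-\inner{r_1}{\tz_1-z_0}\ge m\|\Delta s_1\|_\circ^2+|\Delta y_1|^2_{G+\beta C^*C}+\frac{\inner{C\Delta y_1}{\Delta x_1}}\theta+\frac{|\Delta x_1|^2}{\beta\theta^2}\ge c'\|\Delta z_1\|^2.
\]
If $v\in T^{[\eps]}(z_0)$, the left side is at most $\eps+\|v\|^*\|\tz_1-z_0\|$, which gives {\bf A3}. By monotonicity, it is also at most $\inner{r_1}{z_0-z^*}$. Hence $\|\Delta z_1\|=O(\|z_0-z^*\|)$, which gives {\bf A2}. The result now follows from Theorem~\ref{th:up}.
\end{proof}

\end{document}
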